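\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{A Short Regret Proof for Linear Dueling Bandits\\ with Delayed Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a contextual dueling bandit, an agent learns from pairwise comparisons, whose outcomes may arrive late or never. \citet{Wang2026} showed that their algorithm LDB-DF has regret $\tilde O(Md\sqrt T/(\rho\kappa))$, where $M$ is the waiting window, $\rho$ the arrival probability and $\kappa$ a lower bound on the slope of the link. Their proof splits the gradient of the loss into three terms and invokes a vector martingale inequality. We give a self-contained proof of about one page that makes no such split. It follows the maximum of a single quadratic. The regularizer sets its initial value, and each round still inside the window raises it by at most one. The only probabilistic tools are Hoeffding's lemma and Ville's inequality. The argument recovers the original bound and, with a smaller confidence radius, improves it to $\tilde O((d+\sqrt{dM})\sqrt T/(\rho\kappa))$.
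\end{abstract}

\section{Introduction}

Dueling bandits model sequential decisions in which the agent presents two options and learns only which one was preferred \citep{Yue2012}. When utilities are linear in $d$ features and answers are immediate, regret $\tilde O(d\sqrt T)$ over $T$ rounds is attainable \citep{Saha2021,Bengs2022}.

Answers from people are seldom immediate. \citet{Wang2026} study a model in which each comparison is returned after a random delay and is discarded if the delay exceeds $M$ rounds. Their algorithm, Linear Dueling Bandits with Delayed Feedback (LDB-DF), fits a logistic model to labels corrected by inverse probability weighting (IPW). Their main result, Theorem~4.1 of that paper, bounds its regret.

The original proof inverts an auxiliary nonlinear map, adds and subtracts the labels that have not yet arrived, and estimates noise, delay bias and regularization bias separately. The noise is handled by the self-normalized inequality of \citet{Abbasi2011}, which rests on a Gaussian mixture of supermartingales. The same kind of decomposition underlies the closest earlier analysis, that of \citet{Vernade2020}.

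We show that the decomposition can be dropped. Strong convexity bounds the squared estimation error by a quadratic to which every past round contributes a term $2\epsilon a-a^2$, where $\epsilon\in[-1,1]$ is the residual that the agent's data currently give for that round. Such a term is at most $1$ whether or not the label has arrived, and this is our entire treatment of the rounds inside the window. The older rounds are controlled by a one-step inequality from online regression, which we prove in two displays.

\section{Problem Setting}
\label{sec:setting}

We write $[T]=\{1,\dots,T\}$ and $\|x\|_A=\sqrt{x^\top Ax}$. As in \citet{Wang2026}, $\tilde O$ hides logarithms and treats the parameters $L$, $\lambda$ and $\delta$ below as fixed. Our $\kappa$ is their $\kappa_\mu$.

In round $t\in[T]$ the agent is shown an arm set $\mathcal X_t$, which may depend on the past, and plays a pair $(x_{t,1},x_{t,2})$. All maxima over $\mathcal X_t$ are assumed to be attained. The utility of an arm is $f(x)=\theta^\top\phi(x)$, where $\theta\in\R^d$ is unknown, $\|\theta\|_2\le1$ and $\|\phi(x)\|_2\le1$. Put $z_t=\phi(x_{t,1})-\phi(x_{t,2})$.

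\textbf{Modeling Preference Feedback.}
The duel produces an outcome $y_t\in\{0,1\}$, revealed after a delay $D_t$. Let $\mathcal F_{t-1}$ contain everything up to and including the choice of the pair in round $t$. In particular it contains all earlier outcomes and delays, revealed or not. Given $\mathcal F_{t-1}$, the variables $y_t$ and $D_t$ are independent, and
\[
\mathbb P(y_t=1\mid\mathcal F_{t-1})=\mu(\theta^\top z_t),\qquad
\mathbb P(D_t\le M\mid\mathcal F_{t-1})=\rho .
\]
Here $\mu(a)=1/(1+e^{-a})$, the window $M\ge1$ is an integer, and $\rho\in(0,1]$ is known.

\textbf{Performance Metric.}
With $x_t^*$ a maximizer of $f$ on $\mathcal X_t$, the regret is
\[
R_T=\sum_{t=1}^Tr_t,\qquad r_t=2f(x_t^*)-f(x_{t,1})-f(x_{t,2}).
\]

We keep the original labels for the assumptions. The Lipschitz condition (A1) is not needed. Below, $\theta_t$ is the estimate defined in Section~\ref{sec:alg}.

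\begin{assumption}[Curvature and Boundedness]
\label{ass:standard}
\mbox{}\\
(A2) $\dot\mu(v^\top z_s)\ge\kappa>0$ for all $s<t\le T$ and all $v$ on the segment from $\theta$ to $\theta_t$.\\
(A3) $\|z_t\|_2\le L$ for all $t\in[T]$.
\end{assumption}

\citet{Wang2026} display (A2) at the true utilities, but apply it between $\theta$ and $\theta_t$ in the mean value step of their Lemma~B.1. We have stated the form that they use. Section~\ref{sec:scope} shows that the theorem is false under the weaker reading, and that a suitable $\lambda$ guarantees the form above. We assume (A3) throughout. If (A2) holds only on some runs, then our bounds hold on those runs, outside an event of probability at most $\delta$.

\section{Algorithm}
\label{sec:alg}

We recall LDB-DF. Its inputs are a regularization parameter $\lambda>0$ and nondecreasing positive radii $\beta_t$.

\textbf{Estimating the Reward Parameter.}
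Let $y_{s,t}=y_s\one\{D_s\le\min(M,t-s)\}$ be the label of round $s$ as seen in round $t$. The estimate $\theta_t$ minimizes over $\R^d$ the IPW cross-entropy loss, which can be written as
\begin{equation}
\label{eq:loss}
\mathcal L_t(v)=\sum_{s<t}\Bigl[\log\bigl(1+e^{v^\top z_s}\bigr)-\frac{y_{s,t}}{\rho}\,v^\top z_s\Bigr]+\frac\lambda2\|v\|_2^2 .
\end{equation}
The information matrix is $V_n=\frac\lambda\kappa I+\sum_{s\le n}z_sz_s^\top$.

\textbf{Arm Recommendation Strategy.}
The first arm $x_{t,1}$ maximizes $\theta_t^\top\phi(x)$ over $\mathcal X_t$. The second arm $x_{t,2}$ maximizes
\begin{equation}
\label{eq:ucb}
U_t(x)=\theta_t^\top\bigl(\phi(x)-\phi(x_{t,1})\bigr)+\frac{\beta_t}{\rho\kappa}\bigl\|\phi(x)-\phi(x_{t,1})\bigr\|_{V_{t-1}^{-1}} .
\end{equation}

These formulas settle two small inconsistencies in the original. The sum in \eqref{eq:loss} stops at $t-1$, because $z_t$ is chosen after $\theta_t$. The bonus in \eqref{eq:ucb} carries the factor $1/\rho$, which appears in the original proof but not in the pseudocode.

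\section{Theoretical Analysis}

This section states the results. Appendix~\ref{app:main} contains the whole proof of the main theorem.

\subsection{Regret Analysis for the Linear Setting (LDB-DF)}

Let $\Gamma_n=d\log\bigl(1+n\kappa L^2/(d\lambda)\bigr)$.

\begin{theorem}
\label{thm:main}
Under Assumption~\ref{ass:standard}, let $\lambda\ge\kappa L^2$ and $\delta\in(0,1)$, and let the radii satisfy
\begin{equation}
\label{eq:radius}
\beta_t^2\ \ge\ \rho^2\lambda\kappa+\Gamma_t+\tfrac12\log(1/\delta)+M-1 .
\end{equation}
Then, with probability at least $1-\delta$,
\begin{equation}
\label{eq:regret}
R_T\le\frac{3\beta_T}{\rho\kappa}\sqrt{2T\Gamma_T}.
\end{equation}
In particular, equality in \eqref{eq:radius} gives $R_T=\tilde O\bigl((d+\sqrt{dM})\sqrt T/(\rho\kappa)\bigr)$.
\end{theorem}

Since $d+\sqrt{dM}\le2Md$, this implies both rates in Theorem~4.1 of \citet{Wang2026}, namely $\tilde O((\sqrt d+M)d\sqrt T/(\rho\kappa))$ and $\tilde O(Md\sqrt T/(\rho\kappa))$. Inequality \eqref{eq:regret} is also the explicit bound of their appendix. The constant there is $3/2$ because the appendix averages the regrets of the two arms instead of adding them.

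The proof tracks one number $Q_n$, the maximum of a concave quadratic built from the first $n$ rounds. Lemma~\ref{lem:potential} bounds $Q_n$, and Lemma~\ref{lem:conf} shows deterministically that the rescaled squared error in round $t$ is at most $Q_{\max(t-M,0)}+M-1$. The usual optimism argument finishes the proof. Table~\ref{tab:compare} lists what has been removed.

\begin{table}[ht]
\centering
\begin{tabular}{p{0.46\linewidth}p{0.46\linewidth}}
\toprule
\textbf{Original proof} & \textbf{This proof}\\
\midrule
Auxiliary map, inverted in a dual norm & One inner product with the error\\
Pending labels added, subtracted and bounded as a bias vector & The inequality $2\epsilon a-a^2\le1$\\
Separate estimate of the regularization bias & The initial value $Q_0$\\
Vector martingale inequality, quoted & Scalar recursion, proved in full\\
\bottomrule
\end{tabular}
\caption{The steps leading to the confidence ellipsoid.}
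\label{tab:compare}
\end{table}

\subsection{The Original Radius and the Curvature Condition}
\label{sec:scope}

The next three statements are not used in proving Theorem~\ref{thm:main}. They check that our formulation gives nothing away.

The main text of \citet{Wang2026} leaves $\beta_t$ unspecified, and their appendix takes
\[
\beta_t^{\rm W}=\sqrt{\Gamma_t+2\log(1/\delta)}+ML+\sqrt{\lambda\kappa}.
\]
If $L\ge1/2$, then $(ML)^2\ge M^2/4\ge M-1$, so $\beta_t^{\rm W}$ satisfies \eqref{eq:radius} and Theorem~\ref{thm:main} applies directly. Smaller $L$ is covered as follows.

\begin{proposition}[Original Radius]
\label{prop:radius}
Under Assumption~\ref{ass:standard}, let $\lambda\ge\kappa L^2$ and $\beta_t=\beta_t^{\rm W}$. With probability at least $1-\delta$, the bound \eqref{eq:regret} holds up to an additive $\tilde O(Md\sqrt T)$, so that $R_T=\tilde O(Md\sqrt T/(\rho\kappa))$. The additive term is zero if $\lambda\ge\kappa$.
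\end{proposition}

The original estimate $ML$ for the delay bias tacitly uses $\lambda\ge\kappa$, so in that range we recover the explicit inequality exactly.

Condition (A2) involves the random estimate $\theta_t$. A larger regularizer replaces it by a deterministic condition at no cost in the rate.

\begin{proposition}[Guaranteeing Curvature]
\label{prop:local}
Let $0<\kappa\le\dot\mu(3L)$ and $\lambda=C/(\rho^2\kappa)$, where $C=d\log(1+T/d)+M+\frac12\log(1/\delta)$. Take equality in \eqref{eq:radius}. With probability at least $1-\delta$, condition (A2) holds and
\[
R_T\le\frac{6}{\rho\kappa}\sqrt{C\,Td\log(1+T/d)}.
\]
\end{proposition}

For general $\lambda>\kappa L^2$, curvature at the true utilities is not enough.

\begin{proposition}[Failure of the Weaker Reading]
\label{prop:counter}
Let $d=M=L=\lambda=1$, $\kappa=\dot\mu(1)$, $\rho=1/(8k)$ and $T=k^3$, with $k$ a large integer. Let $\theta=-1$, and in every round offer two arms with features $0$ and $1$. If $1\le\beta_t\le\kappa\sqrt k/2$ for all $t\in[T]$ and ties are broken deterministically, then $R_T\ge T$ with probability at least $1/64$.
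\end{proposition}

Here $\dot\mu\ge\kappa$ at every true utility and utility difference, and for fixed $\delta$ the permitted radii include $\beta_t^{\rm W}$. Yet $Md\sqrt T/(\rho\kappa)=O(T^{5/6})$.

\section{Related Work}

Our argument draws on three lines of work.

\subsection{Contextual Dueling Bandits}
Pairing a greedy arm with an optimistic challenger follows \citet{Bengs2022}. The bound of the instantaneous regret by a constant number of confidence widths is standard \citep{Di2023,Verma2025,Wang2026}, and we reproduce it in condensed form. The constant $\kappa$ comes from generalized linear bandits, where the estimate is kept in a region of bounded curvature by projection \citep{Filippi2010} or by localization \citep{Li2017}. Proposition~\ref{prop:local} is an argument of the second kind.

\subsection{Self-Normalized Bounds and Online Regression}
Lemma~\ref{lem:potential} is a bounded-noise relative of the inequality of \citet{Abbasi2011}, and its method is known. Recursions for the squared self-normalized sum, together with the log-determinant estimate, appear in \citet{Lai1982} and \citet{Dani2008}. The one-step inequality that we use is the one behind the forecaster of \citet{Vovk2001} and \citet{Azoury2001}. Deriving concentration from such pathwise inequalities is the subject of \citet{Abbasi2012}, \citet{Rakhlin2017} and \citet{Clerico2025}, and \citet{Chen2026} discuss the link between this forecaster and self-normalized bounds. Keeping the negative square in $2\epsilon a-a^2$ is the offset device of \citet{Liang2015}. Our contribution is to apply it to the delayed gradient itself, so that pending labels and regularization need no analysis of their own.

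\subsection{Learning with Delayed Feedback}
The windowed labels $y_{s,t}$ and the add-and-subtract decomposition appear for linear bandits in \citet{Vernade2020}. A bonus growing like the square root of the number of missing rewards was used by \citet{Zhou2019}. Other algorithms pay only an additive price for delay, in linear \citep{Vernade2020}, generalized linear \citep{Howson2023} and dueling \citep{Oh2026} models. Our improved dependence on $M$ is therefore a statement about LDB-DF, and we do not claim that it is optimal for the problem.

\section{Conclusion}

The regret bound for LDB-DF follows from tracking one quadratic, in which a round inside the waiting window costs at most one unit of squared confidence radius. This shortens the proof and reduces the delay term in the radius from order $M$ to order $\sqrt M$. We have not treated the companion result of \citet{Wang2026} for neural networks, which also depends on neural tangent kernel approximations.

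\section*{Impact Statement}
This is a mathematical study of an existing algorithm, and we foresee no direct societal effects.

\newpage
\appendix

\section{Overview and Notation}

Appendix~\ref{app:main} proves Theorem~\ref{thm:main}. Appendix~\ref{app:scope} proves the side results of Section~\ref{sec:scope}.

\paragraph{Notation.}
The proofs use the following quantities.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{cll}
\toprule
\textbf{Symbol} & \textbf{Definition} & \textbf{Meaning}\\
\midrule
$\ell_s$ & $z_s^\top V_s^{-1}z_s$ & Leverage of round $s$\\
$\epsilon_s$ & $y_s\one\{D_s\le M\}-\rho\mu(\theta^\top z_s)$ & Final residual of round $s$\\
$S_n$ & $-\rho\lambda\theta+\sum_{s\le n}\epsilon_sz_s$ & Residual sum, started at the regularizer\\
$F_n(u)$ & $2u^\top S_n-\|u\|_{V_n}^2$ & The quadratic, maximized at $u=V_n^{-1}S_n$\\
$Q_n$ & $\max_uF_n(u)=\|S_n\|_{V_n^{-1}}^2$ & The potential\\
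\bottomrule
\end{tabular}
\end{center}
Given $\mathcal F_{s-1}$, the residual $\epsilon_s$ is a centered Bernoulli variable.

\paragraph{Key Technical Tools.}
We use two scalar facts. A centered Bernoulli variable $\epsilon$ satisfies $\E e^{a\epsilon}\le e^{a^2/8}$ for every $a\in\R$ \citep{Hoeffding1963}. A nonnegative supermartingale started at $1$ ever reaches $1/\delta$ with probability at most $\delta$ \citep{Ville1939}.

\section{Proofs for the Linear Setting (LDB-DF)}
\label{app:main}

\paragraph{Proof Strategy.}
We bound the potential, then the estimation error by the potential, and finally the regret by the estimation error. Only the first step involves probability.

\subsection{Potential Bound}

\begin{lemma}[Potential]
\label{lem:potential}
For every $n\le T$ we have $\sum_{s\le n}\ell_s\le\Gamma_n$. With probability at least $1-\delta$,
\begin{equation}
\label{eq:event}
Q_n\le\rho^2\lambda\kappa+\Gamma_n+\tfrac12\log(1/\delta)\qquad\text{for all }0\le n\le T.
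\end{equation}
\end{lemma}

\begin{proof}
Since $V_{s-1}=V_s-z_sz_s^\top$, we have $\det V_{s-1}=(1-\ell_s)\det V_s\le e^{-\ell_s}\det V_s$. By the AM--GM inequality and (A3), $\det V_n\le(\tr V_n/d)^d\le e^{\Gamma_n}\det V_0$. The first claim follows.

Put $u=V_s^{-1}S_{s-1}$ and $b_s=u^\top z_s$, both $\mathcal F_{s-1}$-measurable. Then
\[
\|S_{s-1}\|_{V_s^{-1}}^2=2u^\top S_{s-1}-\|u\|_{V_s}^2=F_{s-1}(u)-b_s^2\le Q_{s-1}-b_s^2 .
\]
Expanding $S_s=S_{s-1}+\epsilon_sz_s$ therefore gives
\begin{equation}
\label{eq:step}
Q_s=\|S_{s-1}\|_{V_s^{-1}}^2+2\epsilon_sb_s+\epsilon_s^2\ell_s\le Q_{s-1}+(2\epsilon_sb_s-b_s^2)+\ell_s .
\end{equation}
By Hoeffding's lemma, $\exp\sum_{s\le n}(4\epsilon_sb_s-2b_s^2)$ is a supermartingale. By Ville's inequality, with probability at least $1-\delta$ we have $\sum_{s\le n}(2\epsilon_sb_s-b_s^2)\le\frac12\log(1/\delta)$ for all $n$. Now sum \eqref{eq:step} and use $Q_0=\rho^2\lambda\kappa\|\theta\|_2^2\le\rho^2\lambda\kappa$.
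\end{proof}

\subsection{Confidence Ellipsoid}

\begin{lemma}[Confidence Ellipsoid]
\label{lem:conf}
Let $t\in[T]$ and $n=\max(t-M,0)$. Under (A2),
\[
\rho^2\kappa^2\|\theta_t-\theta\|_{V_{t-1}}^2\le Q_n+M-1 .
\]
\end{lemma}

\begin{proof}
Put $u=\rho\kappa(\theta_t-\theta)$ and
\[
g=-\rho\nabla\mathcal L_t(\theta)=-\rho\lambda\theta+\sum_{s<t}\epsilon_{s,t}z_s,
\qquad \epsilon_{s,t}=y_{s,t}-\rho\mu(\theta^\top z_s)\in[-1,1].
\]
By (A2), $\nabla^2\mathcal L_t(v)=\lambda I+\sum_{s<t}\dot\mu(v^\top z_s)z_sz_s^\top\succeq\kappa V_{t-1}$ on the segment from $\theta$ to $\theta_t$. Integrating along this segment and using $\nabla\mathcal L_t(\theta_t)=0$,
\begin{equation}
\label{eq:basic}
\|u\|_{V_{t-1}}^2\le\rho\,u^\top\bigl(\nabla\mathcal L_t(\theta_t)-\nabla\mathcal L_t(\theta)\bigr)=u^\top g .
\end{equation}
For $1\le s\le n$ we have $t-s\ge M$, so $\epsilon_{s,t}=\epsilon_s$. Hence
\[
\|u\|_{V_{t-1}}^2\le2u^\top g-\|u\|_{V_{t-1}}^2
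=F_n(u)+\sum_{n<s<t}\bigl[2\epsilon_{s,t}\,u^\top z_s-(u^\top z_s)^2\bigr].
\]
Here $F_n(u)\le Q_n$. The sum has at most $M-1$ terms, and each is at most $1$ because $2\epsilon a-a^2\le\epsilon^2$.
\end{proof}

\subsection{Proof of the Main Regret Bound (Theorem~\ref{thm:main})}
\label{app:regret}

\begin{proof}
On the event \eqref{eq:event}, Lemma~\ref{lem:conf} and \eqref{eq:radius} give, for every $t\in[T]$,
\begin{equation}
\label{eq:ellipsoid}
\|\theta_t-\theta\|_{V_{t-1}}\le\beta_t/(\rho\kappa).
\end{equation}
Let $w_t=\frac{\beta_t}{\rho\kappa}\|z_t\|_{V_{t-1}^{-1}}$. By \eqref{eq:ellipsoid}, Cauchy--Schwarz and the choice of $x_{t,2}$,
\begin{align*}
f(x_t^*)-f(x_{t,1})&\le U_t(x_t^*)\le U_t(x_{t,2})=w_t-\theta_t^\top z_t,\\
f(x_{t,1})-f(x_{t,2})&=\theta^\top z_t\le w_t+\theta_t^\top z_t .
\end{align*}
Twice the first line plus the second gives $r_t\le3w_t-\theta_t^\top z_t\le3w_t$, since $x_{t,1}$ is greedy. Finally, $\lambda\ge\kappa L^2$ implies $z_tz_t^\top\preceq V_0$. Thus $V_t\preceq2V_{t-1}$ and $\|z_t\|_{V_{t-1}^{-1}}^2\le2\ell_t$. By Cauchy--Schwarz and Lemma~\ref{lem:potential},
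\[
R_T\le\frac{3\beta_T}{\rho\kappa}\sum_{t=1}^T\sqrt{2\ell_t}\le\frac{3\beta_T}{\rho\kappa}\sqrt{2T\Gamma_T}.
\]
The stated rate follows from $\Gamma_T\le d\log(1+T/d)$.
\end{proof}

\section{Proofs for the Original Radius and the Curvature Condition}
\label{app:scope}

\subsection{Original Radius (Proposition~\ref{prop:radius})}

\begin{proof}
Work on the event \eqref{eq:event}, and let $N$ be the number of rounds in which \eqref{eq:ellipsoid} fails. Each such round has $r_t\le4$, and Appendix~\ref{app:regret} applies to the others. So \eqref{eq:regret} holds with $4N$ added.

Use the notation of Lemma~\ref{lem:conf}, and put $B_t=\sum_{n<s<t}\sqrt{\ell_s}$. We have $g-S_{t-1}=\sum_{n<s<t}(\epsilon_{s,t}-\epsilon_s)z_s$, where $|\epsilon_{s,t}-\epsilon_s|\le1$ and $V_s\preceq V_{t-1}$. Hence \eqref{eq:basic} gives
\[
\rho\kappa\|\theta_t-\theta\|_{V_{t-1}}\le\|g\|_{V_{t-1}^{-1}}\le\sqrt{Q_{t-1}}+B_t .
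\]
Let $c=\log(1/\delta)$ and $\tau=3c/(4\sqrt{\Gamma_T+2c})$. By \eqref{eq:event},
\[
\beta_t^{\rm W}-\sqrt{Q_{t-1}}\ge ML+\sqrt{\Gamma_t+2c}-\sqrt{\Gamma_t+c/2}\ge ML+\tau .
\]
Thus \eqref{eq:ellipsoid} can fail only if $B_t>ML+\tau$. If $\lambda\ge\kappa$, then $V_s\succeq I$ and $B_t\le ML$, so $N=0$. In general,
\[
N\tau\le\sum_{t\le T}B_t\le M\sum_{s\le T}\sqrt{\ell_s}\le M\sqrt{T\Gamma_T},
\]
and so $N\le\frac{4M}{3c}\sqrt{T\Gamma_T(\Gamma_T+2c)}=\tilde O(Md\sqrt T)$.
\end{proof}

\subsection{Guaranteeing Curvature (Proposition~\ref{prop:local})}

\begin{proof}
Since $\kappa L\le Le^{-3L}<1$ and $C\ge1$, we have $\lambda\ge1/\kappa>\kappa L^2$. Hence $\Gamma_T\le d\log(1+T/d)$ and $\beta_T^2\le2C$.

Work on the event \eqref{eq:event}, and suppose that $\|\theta_t-\theta\|_2\ge2$ for some $t$. Let $v$ be the point at distance $2$ from $\theta$ on the segment to $\theta_t$. All points between $\theta$ and $v$ have norm at most $3$, so $\nabla^2\mathcal L_t\succeq\kappa V_{t-1}$ there. Also $(v-\theta)^\top\nabla\mathcal L_t(v)\le0$, because the convex function $\mathcal L_t$ decreases along the segment toward its minimizer. The proof of Lemma~\ref{lem:conf} therefore applies with $v$ in place of $\theta_t$, the equality in \eqref{eq:basic} becoming ``$\le$''. It yields
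\[
4C=\rho^2\lambda\kappa\|v-\theta\|_2^2\le\rho^2\kappa^2\|v-\theta\|_{V_{t-1}}^2\le\beta_T^2\le2C,
\]
a contradiction. So $\|\theta_t\|_2\le3$ for all $t$, which implies (A2). The regret bound is then \eqref{eq:regret}.
\end{proof}

\subsection{Failure of the Weaker Reading (Proposition~\ref{prop:counter})}

\begin{proof}
Since $M=1$, the label of round $s$ is $y_s\one\{D_s\le1\}$ in every later round. Let $h_t=\beta_t/(\rho\kappa\sqrt{V_{t-1}})$. By \eqref{eq:ucb}, the two arms played are distinct if $h_t>|\theta_t|$ and equal if $h_t<|\theta_t|$. For $t\le4k$ we have $V_{t-1}\le4k+6$, so $h_t>1/2$.

Consider rounds $t\le4k$ in which all earlier labels are zero. If $\sum_{s<t}z_s=0$, then $\theta_t=0$ and $z_t=\pm1$. If $\sum_{s<t}z_s=\sigma\in\{\pm1\}$, then $\mathcal L_t'(0)=\sigma/2$ and $\mathcal L_t''\ge1$. In that case $\theta_t$ has sign $-\sigma$ and $|\theta_t|\le1/2$, so $z_t=-\sigma$. Along this deterministic path, exactly one of the rounds $2j-1$ and $2j$ has $z_t=1$ for each $j\le2k$.

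There are thus $k$ rounds $n\in(2k,4k]$ on the path with $z_n=1$. Each carries the first nonzero label with probability at least
\[
(1-\rho)^{4k}\rho\,\mu(-1)\ge\frac12\cdot\frac1{8k}\cdot\frac14 .
\]
These events are disjoint, so one of them occurs with probability at least $1/64$. When it does, the equation $\mathcal L_{n+1}'(\theta_{n+1})=0$ gives
\[
\theta_{n+1}=8k-\sum_{s\le n}\mu(\theta_{n+1}z_s)z_s\ge4k .
\]
On the other hand, $V_n>2k$ gives $h_t<4k$ for all $t>n$. In round $n+1$ the algorithm therefore plays the arm with feature $1$ against itself. Then $z_{n+1}=0$ and the estimate does not change, so the same happens in every later round. Each such round costs $2$, and $R_T\ge2(T-4k)\ge T$.
\end{proof}

\end{document}
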